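# Sample thinning for CVaR generalisation bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Rawat et al. (2020) bound the gap between the population and empirical conditional value-at-risk (CVaR), uniformly over a class of scorers, by the smaller of two terms. The first is a *covering* term, obtained from a deviation inequality specific to the CVaR. The second is a *Rademacher* term, obtained by a separate argument. In this paper, we derive both from one elementary inequality, which compares a sample with a *thinned* copy in which each example is erased with a small probability. The inequality follows by induction from $e^{-u}\le 1-u+u^2/2$. Beyond it, the proof needs only symmetrisation, contraction and a volume bound. It involves no quantiles, quotes no concentration inequality, and gives explicit constants.

## 1 Introduction

The CVaR at level $\alpha$ is the mean loss over the worst $\alpha$-fraction of a population (Rockafellar and Uryasev, 2000). It dominates the mean loss on every subpopulation of mass at least $\alpha$. On $N$ examples, it is estimated by averaging the $\alpha N$ largest losses. The main theorem of Rawat et al. (2020, Proposition 5) says that this estimate generalises uniformly over a class of scorers, which explains why training on the hardest examples protects latent subpopulations.

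The theorem combines two bounds. One involves the Rademacher complexity of the class, and can be proved with McDiarmid's inequality (Lee et al., 2020). The other involves the diameter of the class, and decays as $1/\sqrt{\alpha N}$. A direct use of McDiarmid's inequality gives only $1/(\alpha\sqrt N)$, so this second bound is imported from Cherukuri (2019), who in turn relies on Wang and Gao (2010). We therefore ask: *is there one elementary argument that gives both?*

We show that there is. Our contributions are:

1. we prove a *thinning inequality* (Lemma 1), which turns symmetrisation into a multiplicative high-probability bound (Lemma 2);
2. we deduce a single CVaR bound for a class that has been split into pieces (Proposition 3);
3. we recover the theorem of Rawat et al. by using either one piece, or pieces of radius proportional to $\sqrt\alpha$ (Proposition 4).

The idea is as follows. Erasing each example with probability $\eta$ shrinks population means by a factor $1-\eta$. For losses in $[0,B]$, this costs at most $\eta B$ in the CVaR. In return, a bound in expectation becomes a bound with confidence $1-\delta$, at a price of $B\log(1/\delta)/(\eta\alpha N)$. Balancing the two costs gives the rate $1/\sqrt{\alpha N}$. Complete proofs are in Appendix A.

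## 2 Background and notation

### 2.1 Conditional value-at-risk

Let $S=(z_1,\dots,z_N)\sim\mathcal D^N$ be a sample of labelled examples $z=(x,y)\in\mathcal Z$, and write $\widehat{\mathbb E}_S\,g=\frac1N\sum_i g(z_i)$. Let $\mathcal F$ be a class of scorers $f\colon\mathcal X\to\mathbb R^q$, and let $\ell\colon[K]\times\mathbb R^q\to[0,B]$ be a loss, with $B>0$. Put $\ell_f(z)=\ell(y,f(x))$ and $\ell\circ\mathcal F=\{\ell_f:f\in\mathcal F\}$. As usual, suprema over classes are assumed measurable.

In terms of the hinge functions $g_{f,t}=[\ell_f-t]_+$, the population and empirical CVaR are

$$
\mathrm{CVaR}_\alpha(\mathsf L_f)=\inf_{t\in[0,B]}\Big\{t+\tfrac1\alpha\,\mathbb E_{\mathcal D}\,g_{f,t}\Big\},\qquad
\mathrm{CVaR}_\alpha(\widehat{\mathsf L}_f)=\inf_{t\in[0,B]}\Big\{t+\tfrac1\alpha\,\widehat{\mathbb E}_S\,g_{f,t}\Big\}. \tag{1}
$$

Taking $t=B$ shows that both lie in $[0,B]$, and that allowing $t>B$ would change nothing. The quantity to be bounded is

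$$
\mathrm{gap}(f)=\mathrm{CVaR}_\alpha(\mathsf L_f)-\mathrm{CVaR}_\alpha(\widehat{\mathsf L}_f).
$$

### 2.2 Rademacher complexity and covers

Let $\sigma_i$ be independent uniform signs, and $\boldsymbol\sigma_i$ independent vectors of such signs. With the factor $2/N$ of Bartlett and Mendelson (2002), the empirical Rademacher complexity of a real-valued class $\mathcal G$ is

$$
\mathrm{Rad}_S(\mathcal G)=\frac2N\,\mathbb E_\sigma\sup_{g\in\mathcal G}\sum_i\sigma_i g(z_i)\ \ge 0 .
$$

We use three standard facts.

**(F1) Symmetrisation** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.2). For any distribution $Q$, any uniformly bounded $\mathcal G$, and $S\sim Q^N$,
$$\mathbb E\sup_{g\in\mathcal G}\{\mathbb E_Q\,g-\widehat{\mathbb E}_S\,g\}\le\mathbb E\,\mathrm{Rad}_S(\mathcal G).$$

**(F2) Contraction** (ibid., Lemma 26.9, for $q=1$; Maurer, 2016). Let $\kappa_1=1$, and $\kappa_q=\sqrt2$ for $q\ge2$. If $a_i\colon W\to\mathbb R$ and $b_i\colon W\to\mathbb R^q$ satisfy $|a_i(w)-a_i(w')|\le\|b_i(w)-b_i(w')\|_2$ for all $i,w,w'$, then
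$$\mathbb E\sup_{w}\sum_i\sigma_i a_i(w)\le\kappa_q\,\mathbb E\sup_w\sum_i\langle\boldsymbol\sigma_i,b_i(w)\rangle .$$

**(F3) Volume bound.** A subset of $\mathbb R^d$ of diameter $\Delta$ is covered by at most $(1+2\Delta/\rho)^d$ balls of radius $\rho$. Indeed, the balls of radius $\rho/2$ around a maximal $\rho$-separated subset are disjoint and lie in a ball of radius $\Delta+\rho/2$.

For scorers, we set $\mathrm{Rad}_S(\mathcal F)=\frac{2\kappa_q}{N}\mathbb E\sup_f\sum_i\langle\boldsymbol\sigma_i,f(x_i)\rangle$, which is the definition above when $q=1$. If $\ell$ is 1-Lipschitz in the score, (F2) gives $\mathrm{Rad}_S(\ell\circ\mathcal F)\le\mathrm{Rad}_S(\mathcal F)$.

### 2.3 The bound of Rawat et al.

Let $\alpha,\delta\in(0,1)$, let $\ell$ be 1-Lipschitz, and let $\mathcal F$ have diameter $\Delta$. The theorem asserts that, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

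$$
\mathrm{gap}(f)\le (M_1\wedge M_2)+O(N^{-1/2}), \tag{2}
$$

where

$$
M_1=O\bigg(\min\bigg\{\frac{\Delta}{\alpha\delta},\ B\sqrt{\frac{1}{\alpha N}\log\frac{\Delta}{\alpha\delta}}\bigg\}\bigg),\qquad
M_2=\frac1\alpha\Big(\mathrm{Rad}_S(\mathcal F)+\frac B{\sqrt N}\Big)+\sqrt{\frac{\log(1/\delta)}{2N}} .
$$

The original statement leaves three points implicit, which we settle as follows.

- *Normalisation.* The Rademacher complexity is not defined there, and the proof treats scores as real numbers. We use the definition in §2.2, which also covers vector scores.
- *Dimension.* The term $M_1$ comes from Cherukuri (2019, Proposition IV.9), which concerns finite-dimensional classes. Accordingly, we say that $\mathcal F$ has *dimension $d$ and diameter $\Delta$* if $\mathcal F=\{f_w:w\in W\}$ for some $W\subset\mathbb R^d$ of diameter $\Delta$, with $|\ell_{f_w}(z)-\ell_{f_{w'}}(z)|\le\|w-w'\|_2$ for all $z,w,w'$. The constant in $M_1$ depends on $d$.
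- *Remainder.* The constant in $O(N^{-1/2})$ may depend on $B,\alpha,\delta,d$. We allow no further dependence on $f$, $\mathcal F$ or $\mathcal D$.

In §5 we show that (2) is false without the factor 2, without a restriction on dimension, or with a remainder independent of $\delta$.

## 3 Sample thinning

We now present the one probabilistic tool behind both terms of (2). Table 1 lists what it replaces.

| Proof | Probabilistic input for $M_2$ | Probabilistic input for $M_1$ |
|---|---|---|
| Rawat et al. (2020) | McDiarmid's inequality; central limit theorem for quantiles | CVaR inequality of Wang and Gao |
| Lee et al. (2020) with Cherukuri (2019) | McDiarmid's inequality | CVaR inequality of Wang and Gao |
| This paper | Lemma 1 | Lemma 1 |

*Table 1: Ingredients of proofs of (2). All three also use symmetrisation, contraction and a volume bound.*

### 3.1 The thinning inequality

Adjoin a blank symbol $\circ$ to $\mathcal Z$. To *erase* an entry of a sample is to replace it by $\circ$. For $\eta\in(0,1)$, the *thinned sample* $\widetilde S=(\tilde z_1,\dots,\tilde z_N)$ has independent entries with law

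$$
\widetilde{\mathcal D}=(1-\eta)\,\mathcal D+\eta\cdot(\text{point mass at }\circ).
$$

**Lemma 1.** *Pick any $\eta\in(0,1)$ and bounded measurable $\Phi\colon(\mathcal Z\cup\{\circ\})^N\to\mathbb R$. Suppose that erasing one entry always increases $\Phi$ by an amount in $[0,2\eta]$. Then,*
$$
\mathbb E\,e^{\Phi(S)}\le e^{\mathbb E\,\Phi(\widetilde S)} .
$$

The bounded differences method compares the left side with $e^{\mathbb E\Phi(S)}$, and pays a factor exponential in $N\eta^2$. Moving the mean to the thinned sample removes this factor.

### 3.2 From symmetrisation to a multiplicative bound

The thinned sample is still iid, so (F1) applies to it. Taking $\Phi$ proportional to the difference of the two random variables in (F1) gives the following.

**Lemma 2.** *Pick any $\eta,\delta\in(0,1)$ and any class $\mathcal G$ of functions $\mathcal Z\to[0,B]$. Then, with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*
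$$
(1-\eta)\,\mathbb E_{\mathcal D}\,g\le\widehat{\mathbb E}_S\,g+\mathrm{Rad}_S(\mathcal G)+\frac{B\log(1/\delta)}{\eta N}.
$$

The complexity here is already the empirical one, so no second concentration step is required.

## 4 Analysis of the CVaR under thinning

### 4.1 From hinge functions to the CVaR

The factor $1-\eta$ passes through the infimum in (1), because thresholds are non-negative. For every $t\in[0,B]$,

$$
\mathrm{CVaR}_\alpha(\mathsf L_f)-\eta B\ \le\ (1-\eta)\,\mathrm{CVaR}_\alpha(\mathsf L_f)\ \le\ t+\frac{1-\eta}{\alpha}\,\mathbb E_{\mathcal D}\,g_{f,t}. \tag{3}
$$

The cost $\eta B$ is not divided by $\alpha$. Moreover, since (3) holds for all $t$, we never need to locate an optimal threshold. Applying Lemma 2 to the right side gives our main bound.

**Proposition 3.** *Pick any $\alpha,\delta\in(0,1)$ and integer $n\ge1$. Fix non-empty classes $\mathcal F_1,\dots,\mathcal F_m$ with union $\mathcal F$. Then, with probability at least $1-\delta$, for every $j$ and every $f\in\mathcal F_j$,*
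$$
\mathrm{gap}(f)\le\frac1\alpha\Big(\mathrm{Rad}_S(\ell\circ\mathcal F_j)+\frac{B}{n\sqrt N}\Big)+2B\sqrt{\frac{\log(mn/\delta)}{\alpha N}} .
$$

Here, $n$ is the number of intervals into which the range of thresholds is split.

### 4.2 Recovering both generalisation bounds

The two terms of (2) correspond to two choices of pieces. For $M_2$, we take $m=n=1$. For $M_1$, we split both the parameters and the thresholds at scale $B\sqrt\alpha$. Write $\log_+u=\log\max\{u,1\}$.

**Proposition 4.** *Pick any $\alpha,\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$.*

*(a) For any class $\mathcal F$,*
$$
\mathrm{gap}(f)\le\frac1\alpha\Big(\mathrm{Rad}_S(\ell\circ\mathcal F)+\frac B{\sqrt N}\Big)+2B\sqrt{\frac{\log(1/\delta)}{\alpha N}} .
$$

*(b) If $\mathcal F$ has dimension $d$ and diameter $\Delta$,*
$$
\mathrm{gap}(f)\le\frac{B}{\sqrt{\alpha N}}\Bigg(1+\sqrt{8d}+2\sqrt{d\log\Big(1+\frac{2\Delta}{B\sqrt\alpha}\Big)+\log\frac{2}{\delta\sqrt\alpha}}\Bigg).
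$$

*(c) If, in addition, $\ell$ is 1-Lipschitz in the score, then (2) holds with*
$$
M_1=\min\bigg\{\frac\Delta{\alpha\delta},\ 2B\sqrt{\frac{d}{\alpha N}\log_+\frac{\Delta}{\alpha\delta}}\bigg\}
$$
*and remainder $c/\sqrt N$, for an explicit $c$ depending only on $B,\alpha,\delta,d$.*

Part (c) is the theorem of Rawat et al. Its $M_2$ half follows from (a) alone, and so holds for classes of any dimension. No regularity of the loss distribution is assumed; in particular, it may have atoms.

### 4.3 Relation to existing work

The simplest proof of the Rademacher bound known to us is that of Lee et al. (2020). Their result is two-sided and covers all optimised certainty equivalents. It uses the expected complexity, and its confidence term scales as $1/\alpha$. Mandi et al. (2026) give a recent bound of this type, passing to the empirical complexity by McDiarmid's inequality. Our contraction over pairs $(f,t)$ is the step used by Lee et al. and by Rawat et al., who credit Boyd et al. (2012). For $M_2$ alone, our proof thus has the familiar outline, with Lemma 1 replacing McDiarmid's inequality and Hoeffding's lemma. The main saving is that the same lines also prove $M_1$.

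For $M_1$, Cherukuri (2019) applies the inequality of Wang and Gao (2010) on a net, and extends it by Lipschitz continuity of the CVaR. The net must be as fine as the target accuracy. Solving for that accuracy therefore leaves a $\log N$ under the square root, which the stated $M_1$ does not contain. Our pieces do not shrink with $N$, so we obtain $M_1$ in its stated form.

The rate $1/\sqrt{\alpha N}$ is itself well known. Mhammedi et al. (2020) obtain it in a PAC-Bayesian setting, through the dual form of the CVaR and a multiplicative comparison in the spirit of (3). Mansouri (2026) obtains it for finite classes from a relative Bernstein inequality for hinge functions, which is the closest precedent for §4.1. Burgh and Melo (2026) obtain it for policy classes of finite VC dimension.

The closest relative of Lemma 1 is the bicriterion inequality of Alon et al. (2024, Theorem 3), which also trades a thinning for dimension-free concentration. They bound the upper tail of an increasing Lipschitz function of thinned Bernoulli variables, using the entropy method. Lemma 1 concerns the opposite tail. Its proof combines the usual coordinate-by-coordinate induction (McDiarmid, 1989) with the one-step estimate from the multiplicative Chernoff bound. Bounds resembling Lemma 2 are usually derived from Talagrand's inequality (Bartlett et al., 2005). The behaviour of Rademacher averages under deletion of an example is used by Boucheron et al. (2003).

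## 5 Examples

Two examples confirm that the conventions of §2.3 are needed. Neither is used in the proofs. By (1), a loss equal to $B$ with probability $p$, and to $0$ otherwise, has CVaR $B\min\{p/\alpha,1\}$.

**A rich class.** Let $x$ be uniform on $[0,1]$ and $\ell(y,v)=\min\{|v|,1\}$. Let $\mathcal F$ consist of the indicators of $[0,\alpha]\cap A$, where $A$ is a finite union of intervals with rational endpoints. Such an indicator can vanish on the sample while having mean arbitrarily close to $\alpha$. Hence $\sup_f\mathrm{gap}(f)=1$ for every $N$. The class has diameter 1 in the supremum norm, so a bounded diameter alone cannot give $M_1$.

Further, $\mathrm{Rad}_S(\mathcal F)$ is almost surely the fraction of the sample lying in $[0,\alpha]$, so $M_2\to1$. With the normalisation $1/N$, it would tend to $1/2$, and (2) would fail.

**A single scorer.** Let the loss equal $B$ with probability $\alpha$, and $0$ otherwise. Then $\mathrm{gap}(f)=B[1-\hat p/\alpha]_+$, where $\hat p$ is the observed frequency of loss $B$. For $\delta<1/2$, the central limit theorem shows that the $(1-\delta)$-quantile of the gap is asymptotic to
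$$Bu_\delta\sqrt{\frac{1-\alpha}{\alpha N}},$$
where the Gaussian quantile $u_\delta$ satisfies $u_\delta\sim\sqrt{2\log(1/\delta)}$ as $\delta\to0$. Whenever $B^2(1-\alpha)/\alpha>1/4$, the last term of $M_2$ is thus too small unless the remainder depends on $\delta$. The last term of Proposition 4(a) is asymptotically within a factor $\sqrt{2/(1-\alpha)}$ of the best possible.

## 6 Conclusion and future work

Both halves of the CVaR generalisation bound of Rawat et al. follow from symmetrising a thinned sample. Like the original, our bound concerns the full-batch objective. A natural next question is whether thinning gives an equally short treatment of the order-weighted objective induced by minibatches.

## A Proofs

**Proof of Lemma 1.** First let $N=1$, and put $U=\Phi(\circ)-\Phi(z_1)\in[0,2\eta]$. Then $e^{-U}\le1-U+U^2/2\le1-(1-\eta)U$, so

$$
\mathbb E\,e^{\Phi(z_1)}\le e^{\Phi(\circ)}\big(1-(1-\eta)\,\mathbb EU\big)\le e^{\Phi(\circ)-(1-\eta)\mathbb EU}=e^{\mathbb E\,\Phi(\tilde z_1)} .
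$$

For $N>1$, apply this to the last entry with the others fixed. We obtain $\mathbb E\,e^{\Phi(S)}\le\mathbb E\,e^{\Phi'(z_1,\dots,z_{N-1})}$, where $\Phi'(\cdot)=\mathbb E\,\Phi(\cdot,\tilde z_N)$. Averaging preserves the hypothesis, so the claim follows by induction applied to $\Phi'$. ∎

**Proof of Lemma 2.** Set $g(\circ)=0$, so that $\mathbb E_{\widetilde{\mathcal D}}\,g=(1-\eta)\mathbb E_{\mathcal D}\,g$. For $s\in(\mathcal Z\cup\{\circ\})^N$, define

$$
\Phi(s)=\frac{\eta N}{B}\Big(\sup_{g\in\mathcal G}\big\{\mathbb E_{\widetilde{\mathcal D}}\,g-\widehat{\mathbb E}_s\,g\big\}-\mathrm{Rad}_s(\mathcal G)\Big).
$$

By (F1) with $Q=\widetilde{\mathcal D}$, we have $\mathbb E\,\Phi(\widetilde S)\le0$.

Since $0\le g\le B$, erasing $s_i$ raises the supremum by an amount in $[0,B/N]$. It also lowers $\mathrm{Rad}_s(\mathcal G)$ by an amount in $[0,B/N]$. To see this, put $A_g=\sum_{k\ne i}\sigma_kg(s_k)$ and average over $\sigma_i$:

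$$
N\,\mathrm{Rad}_s(\mathcal G)=\mathbb E_\sigma\Big[\sup_g\{A_g+g(s_i)\}+\sup_g\{A_g-g(s_i)\}\Big].
$$

The bracket is at least $2\sup_gA_g$, by using the same $g$ in both terms. It is at most $2\sup_gA_g+B$, and it equals $2\sup_gA_g$ once $s_i$ is erased.

Thus Lemma 1 applies, and gives $\mathbb E\,e^{\Phi(S)}\le1$. By Markov's inequality, $\Phi(S)\le\log(1/\delta)$ with probability at least $1-\delta$, which is the claim. ∎

**Proof of Proposition 3.** Let $\eta=\sqrt{\log(mn/\delta)/(\alpha N)}$. Since $\mathrm{gap}(f)\le B$, we may assume $\eta<1$. Split $[0,B]$ into intervals $I_1,\dots,I_n$ of length $B/n$, and let $\mathcal G_{jk}=\{g_{f,t}:f\in\mathcal F_j,\ t\in I_k\}$.

The map $[\,\cdot\,]_+$ is 1-Lipschitz. Hence (F2), with $w=(f,t)$ and $b_i(w)=\ell_f(z_i)-t$, gives

$$
\mathrm{Rad}_S(\mathcal G_{jk})\le\mathrm{Rad}_S(\ell\circ\mathcal F_j)+\frac2N\,\mathbb E\sup_{t\in I_k}\Big\{-t\sum_i\sigma_i\Big\}\le\mathrm{Rad}_S(\ell\circ\mathcal F_j)+\frac{B}{n\sqrt N}=:R_j .
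$$

In the second step, we centred $t$ at the midpoint of $I_k$ and used $\mathbb E|\sum_i\sigma_i|\le\sqrt N$.

Apply Lemma 2 to each $\mathcal G_{jk}$ with failure probability $\delta/(mn)$. Its last term then equals $\alpha\eta B$. By (3) and a union bound, with probability at least $1-\delta$,

$$
\mathrm{CVaR}_\alpha(\mathsf L_f)-\eta B\le t+\frac1\alpha\,\widehat{\mathbb E}_S\,g_{f,t}+\frac{R_j}\alpha+\eta B
$$

for all $j$, all $f\in\mathcal F_j$ and all $t\in[0,B]$. Taking the infimum over $t$ gives $\mathrm{gap}(f)\le R_j/\alpha+2\eta B$. ∎

**Proof of Proposition 4.**

*(a) Rademacher bound.* Take $m=n=1$ in Proposition 3.

*(b) Covering bound.* Let $\rho=B\sqrt\alpha$. By (F3), cover $W$ by $m\le(1+2\Delta/\rho)^d$ balls of radius $\rho$ with centres $w_j\in W$. Let $\mathcal F_j$ consist of the scorers whose parameter lies in the $j$th ball. By (F2) with $a_i(w)=\ell_{f_w}(z_i)$ and $b_i(w)=w-w_j$,

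$$
\mathrm{Rad}_S(\ell\circ\mathcal F_j)\le\frac{2\sqrt2}{N}\,\rho\,\mathbb E\Big\|\sum_i\boldsymbol\sigma_i\Big\|_2\le\rho\sqrt{\frac{8d}N},
$$

because $\mathbb E\|\sum_i\boldsymbol\sigma_i\|_2^2=dN$. Now apply Proposition 3 with $n=\lceil1/\sqrt\alpha\,\rceil\le2/\sqrt\alpha$.

*(c) The form (2).* Apply (a) and (b) with $\delta/2$ in place of $\delta$, so that both hold with probability at least $1-\delta$.

At each $z_i$, the values $\ell_f(z_i)$ lie within $\Delta/2$ of a common midpoint. Subtracting these midpoints leaves the complexity unchanged, so $\mathrm{Rad}_S(\ell\circ\mathcal F)\le\Delta$. Also $\mathrm{Rad}_S(\ell\circ\mathcal F)\le\mathrm{Rad}_S(\mathcal F)$ by (F2). Therefore (a) gives

$$
\mathrm{gap}(f)\le\Big(\frac{\Delta}{\alpha\delta}\wedge M_2\Big)+\frac{c_1}{\sqrt N},\qquad c_1=\frac B\alpha+2B\sqrt{\frac{\log(2/\delta)}\alpha}.
$$

Next, $1+\frac{2\Delta}{B\sqrt\alpha}\le\big(1+\frac2B\big)\max\big\{1,\frac\Delta{\alpha\delta}\big\}$. Since $\sqrt{u+v}\le\sqrt u+\sqrt v$, part (b) gives

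$$
\mathrm{gap}(f)\le2B\sqrt{\frac d{\alpha N}\log_+\frac\Delta{\alpha\delta}}+\frac{c_2}{\sqrt N},\qquad
c_2=\frac B{\sqrt\alpha}\Bigg(1+\sqrt{8d}+2\sqrt{d\log\Big(1+\frac2B\Big)+\log\frac4{\delta\sqrt\alpha}}\Bigg).
$$

Together, these are (2) with $c=\max\{c_1,c_2\}$. ∎
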